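# AUGMENTATION AND OPTIMIZATION ARE POLYNOMIAL-TIME EQUIVALENT FOR BOUNDED INTEGER PROGRAMS WITH VARIABLE RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

An augmentation oracle receives a feasible point of an integer program and a linear objective function, and it returns some better feasible point if there is one. For 0/1-programs, such an oracle suffices to optimize in polynomial time. For variables with large bounds, Schulz and Weismantel obtained the same conclusion from a stronger, directed oracle. They asked what can be done with the ordinary one.

We show that the ordinary oracle suffices, provided that it answers for every right-hand side. The matrix and the bounds stay fixed, the matrix need not be known, and the improvements offered by the oracle may be arbitrarily poor. The algorithm is deterministic, and its total running time is polynomial in the dimension and in the binary length of the bounds and the objective function. It follows that, for any class of matrices with unrestricted right-hand sides and finite bounds, recognizing an optimal solution is polynomial-time equivalent to solving the program.

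If the oracle answers for one right-hand side only, we obtain the same result under the additional assumption that shortest lattice vectors can be approximated within a polynomial factor. This assumption is not needed when the matrix is given and its circuits are polynomially bounded.

## 1. Introduction.

The theory of test sets separates integer programming into two tasks. One is to improve a solution that is not optimal, and the other is to turn such improvements into an efficient algorithm. This paper concerns the second task for programs of the form

$$\max\{wx : Ax=b,\ 0\le x\le u,\ x\in\mathbb Z^d\}, \tag{1}$$

where all data are integral. We write $U:=\max_j u_j$ and $W:=\max_j|w_j|$.

For $U=1$, any method that finds improving solutions yields a polynomial-time method for (1); see Grötschel and Lovász (1995) and Schulz, Weismantel, and Ziegler (1995). For larger $U$, the same bit-scaling argument needs a number of steps proportional to $U$, which is exponential in the input size. Schulz and Weismantel (2002) reduced this dependence to $\log U$ by means of a *directed* oracle, which prices the positive and the negative part of a step separately. In effect, this oracle augments for the doubled matrix $(A,-A)$, with bounds that change from call to call. Their paper ends with the question of how far one can get with linear objective functions in the original variables.

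**Main result.** We prove that (1) can be solved from a feasible starting point in time polynomial in $d$, $\log U$, and $\log W$, given an ordinary augmentation oracle for the programs with the same $A$, the same $u$, and arbitrary $b$ (Theorem 2.1). This is the access provided by a test set that is valid for all right-hand sides and objectives, such as that of Graver (1975), and by any augmentation routine that takes $b$ as part of its input. If $u$ may vary as well, a yes-or-no test of optimality is enough, and no starting point is needed (Corollary 3.4).

Other right-hand sides serve only to find short vectors in the integer kernel of $A$. An oracle for a single right-hand side therefore suffices whenever these vectors can be found in another way (Theorems 3.2 and 3.3). We do not settle the case of a single right-hand side unconditionally. We do show that a negative answer in that case would rule out every polynomial-time, polynomial-factor approximation algorithm for the shortest vector problem.

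The proof has two parts. First, an optimal solution for one objective function can be converted into an optimal solution for a nearby one, if the two functions are positively proportional on all short kernel vectors. Second, a potential reduction method links $w$, by polynomially many changes of this kind, to a function that vanishes on all short kernel vectors. We solve the problems of this chain in reverse order.

**Related work.** Reductions to ordinary augmentation that are polynomial in $U$ are described by Onn (2007) and, for paths along edges, by Del Pia and Michini (2022); see also Chubanov (2021) for optimality tests. The reductions known to us that are polynomial in $\log U$ use more than an arbitrary improving vector. Besides the directed oracle, they rely on greedy, approximately greedy, or steepest Graver steps (Hemmecke, Onn, and Weismantel 2011; De Loera, Hemmecke, and Lee 2015; Eisenbrand et al. 2019).

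Several of our tools are borrowed. Distinguishing the directions in which a lattice is fine from those in which it is coarse goes back to Lenstra (1983). The potential function is that of Karmarkar (1984), and the choice between a primal and a dual step follows Ye (1991). We also use the parametric pivot of Gass and Saaty (1955), the rounding procedure of Babai (1986), and the choice of signs in Bang (1951). Bounding the number of pivots through their lengths is an idea of Kelner and Spielman (2006), although our potential argument differs from their perimeter argument.

## 2. From AUG to OPT.

Section 2.1 states the results and fixes notation. Section 2.2 shows how to pass from one objective function to the next, and §2.3 constructs the chain of objective functions.

### 2.1. The main result.

Let
$$L:=\{z\in\mathbb Z^d: Az=0\},\qquad \mathcal B:=\{x\in\mathbb Z^d:0\le x\le u\},\qquad \mathcal F:=\{x\in\mathcal B:Ax=b\}.$$
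We discard variables with $u_j=0$ and assume $w\ne0$. The two problems to be compared are the following.

> **Optimization (OPT).** Given $w\in\mathbb Z^d$ and $x^0\in\mathcal F$, find a maximizer of $wx$ over $\mathcal F$.

> **Augmentation (AUG).** Given $v\in\mathbb Q^d$ and $x\in\mathcal B$, find $z\in L$ with $x+z\in\mathcal B$ and $vz>0$, or report that there is none.

A call at $x$ asks for an improvement in the program with right-hand side $Ax$. We speak of (AUG) *on $\mathcal F$* if only points $x\in\mathcal F$ may be submitted. Oracle-polynomial time is understood as in Grötschel, Lovász, and Schrijver (1988). In particular, it accounts for all computation between the calls.

**Theorem 2.1.** *Let $u$ and an oracle for (AUG) on all of $\mathcal B$ be given. Then (OPT) can be solved deterministically in oracle-polynomial time, that is, in time polynomial in $d$, $\log U$, and $\log W$.*

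Conversely, one call to (OPT) with right-hand side $Ax$ solves (AUG) at $x$.

The proof passes through an intermediate problem, which depends on an integer $\gamma\ge1$. A positive vector $\delta\in\mathbb Q^d$ defines the inner product $\langle z,z'\rangle:=\sum_j z_jz'_j/\delta_j^2$, with norm $\|\cdot\|$ and distance $\operatorname{dist}$. The standard Euclidean norm is written $|\cdot|$.

> **Short Vector (SHORT$_\gamma$).** Given $\delta$, a rational $\lambda>0$ with $\lambda\delta\le u/2$, and vectors of $L$ that span a subspace $M$, find $z\in L\setminus M$ with $\operatorname{dist}(z,M)\le\gamma\lambda$, or report correctly that $M$ contains every $z\in L$ with $\|z\|\le\lambda$.

**Theorem 2.2.** *Let $u$, $\gamma$, an oracle for (AUG) on $\mathcal F$, and an oracle for (SHORT$_\gamma$) be given. Then (OPT) can be solved deterministically in time polynomial in $d$, $\log U$, $\log W$, and $\gamma$.*

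In §3 we solve (SHORT$_{24d^2}$) by means of (AUG) on $\mathcal B$, which gives Theorem 2.1. The rest of this section proves Theorem 2.2.

Put $n:=2d$ and $s(x):=(x+\mathbf 1,\ u-x+\mathbf 1)\in\mathbb R^n$. An integer point $x$ lies in $\mathcal B$ exactly when $s(x)>0$, and then $s(x)\ge\mathbf 1$. For $c\in\mathbb R^n$, define $\hat c\in\mathbb R^d$ by $\hat c_j:=c_j-c_{d+j}$. Then
$$c\,s(x+z)=c\,s(x)+\hat cz.$$
From now on we minimize functions $c\,s(x)$ with $c>0$.

A *state* is a pair $(c,a)$ consisting of a positive vector $c\in\mathbb Z^n$ and a point $a\in\mathcal F$. With a state we associate
$$\nu:=c\,s(a),\qquad f(x):=\frac{c\,s(x)}{\nu},\qquad \frac1{\delta_j}:=\frac{c_j+c_{d+j}}{\nu}+\frac1{du_j},$$
and the norm $\|\cdot\|$ given by this $\delta$. Note that $f>0$ on $\mathcal F$, that $f(a)=1$, and that $\delta\le du$. For $x,x'\in\mathcal F$ we have
$$\|x-x'\|\le\sum_j\frac{|x_j-x_j'|}{\delta_j}\le\frac1\nu\sum_i c_i\,|s_i(x)-s_i(x')|+1\le f(x)+f(x')+1. \tag{2}$$

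For a subspace $M$ and objective vectors $p,q$, we write $p\sim_M q$ if there is a $\kappa>0$ with $pz=\kappa\,qz$ for all $z\in M$.

**Observation 2.3.** *Let $z^1,\dots,z^k\in L$ be linearly independent, and suppose that each has distance at most $\varepsilon$ from the span of its predecessors.*

(i) *For a rational point $y$ in their span, one can find in polynomial time an integer combination $z$ of them with $\|z-y\|\le\sqrt k\,\varepsilon/2$.*

(ii) *By subtracting from each $z^i$ an integer combination of its predecessors, one can achieve $\|z^i\|\le\sqrt d\,\varepsilon$.*

For (i), choose the coefficients of $z^k,\dots,z^1$ in this order, so that each Gram–Schmidt coefficient of $z-y$ lies in $[-1/2,1/2]$. For (ii), apply (i) to the projection of $z^i$ onto the span of its predecessors.

### 2.2. Algorithm I: Changing the objective function.

Schulz and Weismantel need the directed oracle because the denominator of their maximum-ratio problem is not linear. If the current point is known to be optimal for some objective function, however, that function is nonnegative on all feasible directions. It can then serve as a linear measure of the cost of a step.

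**Lemma 2.4.** *Let $p,q\in\mathbb Z^d$, and let $x$ minimize $p$ over $\mathcal F$. Using (AUG) on $\mathcal F$, one can in oracle-polynomial time either verify that $x$ minimizes $q$, or find $z$ such that $x+z\in\mathcal F$, $qz<0$, and $x+z$ minimizes*
$$p':=(-qz)\,p+(pz)\,q$$
*over $\mathcal F$. Moreover, $|p'|_\infty\le 2dU\,|p|_\infty|q|_\infty$.*

*Proof.* One call decides whether $x$ minimizes $q$. Suppose it does not. Let $\theta^*$ be the minimum of $pz/(-qz)$ over all $z\in\mathcal F-x$ with $qz<0$. Then $0\le\theta^*\le dU|p|_\infty$.

Let $\theta\ge0$. Since $pz\ge0$ on $\mathcal F-x$, a feasible direction satisfies $(p+\theta q)z<0$ exactly when $qz<0$ and its ratio is less than $\theta$. One call therefore decides whether $\theta>\theta^*$, and in that case it supplies a direction of ratio less than $\theta$. Distinct ratios differ by at least $(dU|q|_\infty)^{-2}$. Hence bisection finds a direction $z$ of ratio $\theta^*$ in polynomial time.

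The point $x$ minimizes $p+\theta^*q$, and so does $x+z$, because $(p+\theta^*q)z=0$. The vector $p'$ is a positive multiple of $p+\theta^*q$. The bound on $p'$ follows from $|z|_\infty\le U$. $\square$

Fix a state $(c,a)$ and a rational $\lambda\in(0,1]$. Let
$$S:=\operatorname{span}\{z\in L:\|z\|\le\lambda\}.$$
The algorithm below does not need to know $S$. It receives a point $x^{\rm in}\in\mathcal F$ and a vector $p^{\rm in}\in\mathbb Z^d$ such that
$$x^{\rm in}\text{ minimizes }p^{\rm in}\text{ over }\mathcal F,\qquad p^{\rm in}\sim_S\hat c,\qquad f(x^{\rm in})\le2. \tag{3}$$

The algorithm maintains a subspace $N$. Let $P$ be the projection with kernel $N$ that is orthogonal with respect to $\langle\cdot,\cdot\rangle$, and let
$$\psi_\mu(x):=f(x)-\mu\|P(x-a)\|^2 .$$
This function is concave. A step $z$ that improves its linearization, however slightly, decreases $\psi_\mu$ by more than $\mu\|Pz\|^2$.

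```
ALGORITHM I
(1) N := {0}, ρ := λ/d.
(2) x := x^in, p := p^in, μ := 1/80.
(3) Let q be the gradient of ψ_μ at x, multiplied by a positive
    common denominator. Apply Lemma 2.4 to x, p, and q.
(4) IF x minimizes q, THEN
    (a) IF 50μ < 1/ν, THEN STOP and return x.
    (b) ELSE μ := μ/2. GOTO (3).
(5) ELSE let z and p' be as in Lemma 2.4.
    (a) IF ‖Pz‖ < ρ, THEN N := N + ℝz. GOTO (2).
    (b) ELSE x := x + z, p := p'. GOTO (3).
```

**Theorem 2.5.** *Under assumption (3), Algorithm I returns a minimizer of $f$ over $\mathcal F$. It uses only (AUG) on $\mathcal F$, and its running time is polynomial in $1/\lambda$ and in the encoding length of $u$, $c$, $p^{\rm in}$, and $\lambda$.*

*Proof.* We first show that, whenever Step (3) is reached,
$$N\subseteq S,\qquad x\text{ minimizes }p\text{ over }\mathcal F,\qquad p\sim_N\hat c. \tag{4}$$
This is true at the start. Suppose it holds in some iteration that reaches Step (5). Since $P$ vanishes on $N$, we have $q\sim_N\hat c$. If $z$ belonged to $N$, then $qz<0$ would imply $pz<0$, contrary to the optimality of $x$ for $p$. Thus $z\notin N$.

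In Case (5b), the vector $p'$ is a positive multiple of $p$ plus a nonnegative multiple of $q$, so (4) persists. In Case (5a), the new space $N$ is spanned by independent vectors of $L$, each at distance less than $\rho$ from the span of its predecessors. By Observation 2.3(ii), it is spanned by vectors of $L$ of norm at most $\sqrt d\,\rho\le\lambda$. Hence $N\subseteq S$, and assumption (3) shows that (4) holds after the restart. Each restart raises $\dim N$, so there are at most $d$ of them.

Call a maximal sequence of iterations with the same $N$ and $\mu$ a *phase*. Every move in Case (5b) satisfies
$$\psi_\mu(x+z)=\psi_\mu(x)+\nabla\psi_\mu(x)z-\mu\|Pz\|^2<\psi_\mu(x)-\mu\rho^2. \tag{5}$$

Next we show by induction that every iterate in a phase with parameter $\mu$ satisfies
$$f(x)\le 2+36\Big(\frac1{80}+\frac1{160}+\dots+\mu\Big)<3. \tag{6}$$
The point $x^{\rm in}$ satisfies $f\le2$. Consider a move from $x$ to $x'$, where $f(x)\le3$. By (2), we have $\|x-a\|\le5$ and $\|x'-x\|\le f(x')+4$. The inequality $q(x'-x)<0$ therefore gives
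$$f(x')<f(x)+2\mu\langle P(x-a),x'-x\rangle\le 3+\tfrac18\big(f(x')+4\big).$$
Thus $f(x')<4$, and so $\|x'-a\|<6$. If $\bar x$ is the first iterate of the phase, then (5) yields
$$f(x')\le\psi_\mu(x')+36\mu\le\psi_\mu(\bar x)+36\mu\le f(\bar x)+36\mu .$$
This proves (6).

Let $x^*$ minimize $f$ over $\mathcal F$, so that $f(x^*)\le1$. If a phase ends in Step (4), then $q(x^*-x)\ge0$. With (2) and (6), we obtain
$$f(x)-f(x^*)\le2\mu\,\|x-a\|\,\|x-x^*\|\le50\mu. \tag{7}$$
The values of $f$ on $\mathcal F$ are multiples of $1/\nu$. Hence the point returned in Case (4a) is optimal.

Every phase starts with $f(x)-f(x^*)\le160\mu$. For $\mu=1/80$ this follows from (3), and otherwise from (7). By (2) and (6), every iterate satisfies $\psi_\mu(x)\ge f(x^*)-25\mu$. Thus (5) allows at most $185/\rho^2$ moves in a phase. There are $O(d\log(2\nu))$ phases in all.

It remains to bound the size of the numbers. The space $N$ is spanned by integer vectors with entries at most $U$ in absolute value. Each $q$ is computed directly from these vectors and from $u,c,a,x,\mu$, so its length is polynomially bounded, independently of $p$. By Lemma 2.4, each move adds only polynomially many bits to $p$. $\square$

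### 2.3. Algorithm II: Potential reduction.

If $\hat c$ vanishes on $S$, then (3) holds with $x^{\rm in}=a$ and $p^{\rm in}=0$, and Algorithm I solves the problem outright. We now steer toward such a state. Progress is measured by the negative of Karmarkar's potential,
$$\Phi(c,a):=\sum_{i=1}^n\ln c_i-n\ln\big(c\,s(a)\big).$$
This expression is defined for all real $c>0$ and is invariant under scaling of $c$. Since $s(a)\ge\mathbf 1$, we always have $\Phi\le0$. Set
$$\eta:=\frac1{256\,d},\qquad \varepsilon:=\frac1{512\,d^2},\qquad \Delta:=(d^2U)^d,\qquad K:=\frac{144\,n^2\Delta}{\eta^2}.$$

**Lemma 2.6.** *Let $(c,a)$ be a state. Let $M$ be given by a basis of vectors of $L$, each at distance at most $\varepsilon$ from the span of its predecessors, in the norm of this state. If $\hat c$ does not vanish on $M$, then one can compute in polynomial time, without any oracle, a state $(c',a')$ such that*

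(i) $\hat c'\sim_M\hat c$;

(ii) $\frac23Kc\le c'\le\frac43Kc$;

(iii) $\Phi(c',a')\ge\Phi(c,a)+\eta^2/16$.

*Proof.* Let $\circ$ denote the componentwise product. We work with the scaled slacks
$$y(x):=\frac n\nu\,c\circ s(x),\qquad Tz:=\frac n\nu\,c\circ(z,-z).$$
Then $y(x+z)=y(x)+Tz$ and $\mathbf 1y(a)=n$. The definition of $\delta$ gives
$$|Tz|_1\le n\sqrt d\,\|z\|. \tag{8}$$

We first construct $a'$ and a rational objective vector $c\circ(\mathbf 1+h)$ with $|h|\le1/4$. The inequalities $\ln(1+h_i)\ge h_i-h_i^2$ and $\ln t\le t-1$ show that
$$\Phi\big(c\circ(\mathbf 1+h),a'\big)-\Phi(c,a)\ \ge\ (\mathbf 1+h)\big(\mathbf 1-y(a')\big)-|h|^2. \tag{9}$$
Let $\Pi$ be the Euclidean projection of $\mathbb R^n$ onto $TM$, and put
$$r:=(I-\Pi)\big(\mathbf 1-y(a)\big).$$

*Case 1: $|r|\ge\eta$.* Let $a':=a$, and let $h$ be a positive rational multiple of $r$ with $\eta/4\le|h|\le\eta/2$. Since $\mathbf 1(\mathbf 1-y(a))=0$, the right-hand side of (9) equals
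$$|h|\big(|r|-|h|\big)\ge\eta^2/8.$$
Here $h$ is orthogonal to $TM$. Put $\kappa:=0$.

*Case 2: $|r|<\eta$.* We have $\mathbf 1\,Tz=(n/\nu)\hat cz$, so the hypothesis implies $\Pi\mathbf 1\ne0$. Choose a rational $\kappa>0$ such that $h:=\kappa\Pi\mathbf 1$ satisfies $1/8\le|h|\le1/4$.

The vector $\Pi(\mathbf 1-y(a))-2h$ lies in $TM$. Apply Observation 2.3(i) to its preimage under $T$. By (8), this gives $z\in L\cap M$ with
$$Tz=\Pi\big(\mathbf 1-y(a)\big)-2h+\tau,\qquad |\tau|_1\le d^2\varepsilon=\tfrac1{512}.$$
Let $a':=a+z$. Then $y(a')=\mathbf 1-r-2h+\tau>0$, so $a'\in\mathcal F$. Since $hr=0$ and $\mathbf 1h\ge0$, the right-hand side of (9) equals
$$(\mathbf 1+h)(r+2h-\tau)-|h|^2\ \ge\ |h|^2-\sqrt n\,\eta-2|\tau|_1\ \ge\ \frac{4-2-1}{256}\ \ge\ \frac{\eta^2}8 .$$

In both cases, $(\mathbf 1+h)Tz=(1+\kappa)\mathbf 1\,Tz$ for all $z\in M$. Therefore
$$c\circ(\mathbf 1+h)=(1+\kappa)c+g,\qquad\text{where } g\in G:=\{g\in\mathbb R^n:\hat gz=0\text{ for all }z\in M\}.$$

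We now round this vector while preserving (i) exactly. By Observation 2.3(ii) and $\delta\le du$, the space $M$ has an integral basis with entries at most $dU$ in absolute value. Cramer's rule then yields an integral basis $g^1,\dots,g^m$ of the space $G$, with $m\le n$ and entries at most $\Delta$ in absolute value. Write $g=\sum_k\alpha_kg^k$ and set
$$c':=\lceil K(1+\kappa)\rceil\,c+\sum_k\lceil K\alpha_k\rceil\,g^k .$$
This vector is integral and satisfies (i). Its $i$th entry differs from $Kc_i(1+h_i)$ by at most $c_i+n\Delta\le2n\Delta c_i$. The relative error is therefore at most
$$\xi:=\frac{3n\Delta}{K}=\frac{\eta^2}{48n}.$$
Since $|h_i|\le1/4$, this proves (ii). The rounding lowers $\Phi$ by at most $n\ln\frac{1+\xi}{1-\xi}\le3n\xi=\eta^2/16$, which proves (iii). $\square$

The complete algorithm builds a chain of states and then solves them from last to first. Below, $w^+$ and $w^-$ are the positive and negative parts of $w$.

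```
ALGORITHM II
(1) t := 0, c^0 := (w^- + 1, w^+ + 1), a^0 := x^0, λ := ε/γ.
(2) M_t := {0}. Call (SHORT_γ) with λ, M_t, and the vector δ of
    the state (c^t, a^t). As long as it returns a vector, reduce
    that vector as in Observation 2.3(ii), add it to the basis
    of M_t, and call again.
(3) IF ĉ^t does not vanish on M_t, THEN obtain (c^(t+1), a^(t+1))
    from Lemma 2.6, set t := t + 1, and GOTO (2).
(4) Run Algorithm I for (c^t, a^t) with x^in := a^t and
    p^in := 0. Let x be its output.
(5) FOR i = t-1, ..., 0, run Algorithm I for (c^i, a^i) with
    x^in := x and p^in := ĉ^(i+1), and replace x by its output.
(6) Return x.
```

*Proof of Theorem 2.2.* The calls in Step (2) are admissible, because $\lambda\delta\le\varepsilon du\le u/2$. After at most $d+1$ calls, the space $M_t$ has a basis as required in Lemma 2.6. It also contains the space $S$ that belongs to $(c^t,a^t)$ and $\lambda$.

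We have
$$\Phi(c^0,a^0)\ge-n\ln\big(n(W+1)(U+1)\big).$$
As $\Phi\le0$, Lemma 2.6(iii) limits the number of states to $O(d^3\log(2dWU))$. By Lemma 2.6(ii), the entries of $c^t$ are at most $(2K)^t(W+1)$. Thus all states have polynomial encoding length.

We check assumption (3) for each run of Algorithm I. It holds in Step (4), since $\hat c^t$ vanishes on $M_t\supseteq S$. In Step (5), the point $x$ minimizes $\hat c^{i+1}$ by induction, and $\hat c^{i+1}\sim_{M_i}\hat c^i$ by Lemma 2.6(i). Furthermore, Lemma 2.6(ii) gives
$$c^is(x)\le\frac{3}{2K}\,c^{i+1}s(x)\le\frac3{2K}\,c^{i+1}s(a^i)\le2\,c^is(a^i).$$

Theorem 2.5 therefore applies to every run, with $1/\lambda=512d^2\gamma$. The last run minimizes $\hat c^0=-w$ over $\mathcal F$. $\square$

## 3. Short lattice vectors.

We now give three ways to solve (SHORT$_\gamma$). The first completes the proof of Theorem 2.1.

An objective function that vanishes on $M$ forces the oracle to return a vector outside $M$. The difficulty is to keep that vector close to $M$ without changing the bounds. We do so by asking at a point near the corner of the box that is best for this objective function.

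**Lemma 3.1.** *Problem (SHORT$_{24d^2}$) can be solved in polynomial time with at most $d+1$ calls to (AUG) on $\mathcal B$.*

*Proof.* We use the coordinates $\zeta_j:=z_j/\delta_j$, in which $\|\cdot\|$ is the Euclidean norm. In these coordinates, let $R$ be the orthogonal projection with kernel $M$. Put $\pi_j:=|Re_j|\le1$, where $e_j$ is the $j$th unit vector.

For each $j$ with $\pi_j>0$, choose a rational $\alpha_j>0$ such that $v^j:=\alpha_jRe_j$ has length between 1 and 2. Consider $g:=\sum_j\sigma_jv^j$ with signs $\sigma_j\in\{-1,1\}$. As long as some $j$ satisfies $\sigma_j\,gv^j<|v^j|^2/2$, reverse $\sigma_j$. Each reversal increases $|g|^2$ by more than 2, and $|g|\le2d$. The process therefore ends after at most $2d^2$ reversals.

Since $Rg=g$, we have $g_j=g\,Re_j$ and $gv^j=\alpha_jg_j$. Hence the final vector satisfies
$$\pi_j/2\le|g_j|\le2d\pi_j\qquad\text{for all }j.$$
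Put $g^0:=g$ and $g^k:=g+Re_k/4$ for $k=1,\dots,d$. These vectors span the range of $R$. As $|(Re_k)_j|\le\pi_j$, they satisfy
$$\pi_j/4\le|g^k_j|\le3d. \tag{10}$$

Let $m_j:=\lfloor\lambda\delta_j\rfloor\le u_j/2$. For each $k$, define $x^k\in\mathcal B$ by $x^k_j:=m_j$ if $g^k_j\ge0$, and $x^k_j:=u_j-m_j$ otherwise. Ask the oracle at $x^k$ for a direction $z$ with $g^k\zeta<0$.

Suppose that some call returns such a $z$. Then $z\notin M$. Since $x^k+z\in\mathcal B$, every term $g^k_j\zeta_j$ is at least $-\lambda|g^k_j|$. The sum of these terms is negative, so their absolute values add up to at most $2\lambda\sum_j|g^k_j|\le6d^2\lambda$. By (10),
$$\operatorname{dist}(z,M)=|R\zeta|\le\sum_j\pi_j|\zeta_j|\le4\sum_j|g^k_j\zeta_j|\le24d^2\lambda .$$

Suppose instead that no call returns a direction. Every $z\in L$ with $\|z\|\le\lambda$ satisfies $|z_j|\le m_j$, and therefore $x^k\pm z\in\mathcal B$ for all $k$. It follows that $g^k\zeta=0$ for all $k$, that is, $z\in M$. $\square$

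Theorem 2.1 follows from Theorem 2.2 and Lemma 3.1.

We turn to oracles for a single right-hand side. A *$\gamma$-approximate shortest vector oracle* receives a basis of a nonzero lattice in $\mathbb Q^d$. It returns a nonzero lattice vector whose Euclidean length is at most $\gamma$ times the minimum.

**Theorem 3.2.** *Let $u$, $\gamma$, an oracle for (AUG) on $\mathcal F$, and a $\gamma$-approximate shortest vector oracle be given. Then (OPT) can be solved in time polynomial in $d$, $\log U$, $\log W$, and $\gamma$. The matrix $A$ need not be known.*

*Proof.* We first determine $E:=\operatorname{span}(\mathcal F-x^0)$. Given the span of the directions found so far, call (AUG) at $x^0$ with both signs of every vector in a basis of its orthogonal complement. Either a new independent direction appears, or the current span is $E$. Since $\mathcal F=\mathcal B\cap(x^0+E)$, we may replace $A$ by an integral matrix with kernel $E$.

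To solve (SHORT$_\gamma$), pass to the coordinates $\zeta$ and the projection $R$ of the preceding proof. The image of $L$ under $R$ is a rational lattice. Bases of $L$ and of its image, as well as preimages of lattice vectors, can be computed in polynomial time by the Hermite normal form (Kannan and Bachem 1979).

If the image is zero, then $L\subseteq M$. Otherwise, call the shortest vector oracle for it. If the answer has length at most $\gamma\lambda$, return a preimage in $L$. If it is longer, then every vector of $L\setminus M$ has distance greater than $\lambda$ from $M$, and we report that $M$ contains all vectors of $L$ of norm at most $\lambda$. Now apply Theorem 2.2. $\square$

Recall that a *circuit* of $A$ is a nonzero vector of $L$ with coprime entries and minimal support. For matrices with small circuits, Schulz and Weismantel (2002, Theorem 3.2) showed that it suffices to find irreducible directions that maximize $wz/|z|_1$. If $A$ is known, arbitrary improving directions suffice.

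**Theorem 3.3.** *Let $A$, $u$, an integer upper bound $\gamma\ge1$ on the $l_1$-norm of the circuits of $A$, and an oracle for (AUG) on $\mathcal F$ be given. Then (OPT) can be solved in time polynomial in $\gamma$ and in the encoding length of $A$, $u$, and $w$.*

*Proof.* Every $z\in L$ with $\|z\|\le\lambda$ is supported on $J:=\{j:\lambda\delta_j\ge1\}$. Gaussian elimination gives circuits that are supported on $J$ and span all kernel vectors supported on $J$. Each of these circuits has norm at most $\gamma\lambda$. If one of them lies outside $M$, return it. Otherwise $M$ contains all vectors of $L$ of norm at most $\lambda$. This solves (SHORT$_\gamma$), and Theorem 2.2 applies. $\square$

Finally, if the bounds are part of the input too, the oracle need not produce a vector at all.

**Corollary 3.4.** *Let $\mathcal A$ be any class of integer matrices. For the programs (1) with $A\in\mathcal A$ and arbitrary integral $b$, $u\ge0$, and $w$, all given in binary, the following tasks are equivalent under polynomial-time Turing reductions:*

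(a) *deciding whether a given feasible point is optimal;*

(b) *improving a given feasible point, or reporting that it is optimal;*

(c) *finding an optimal solution, or reporting infeasibility.*

*Proof.* Clearly (c) solves (a). By translating the variables, which changes only $b$ and $u$, we may use arbitrary finite lower and upper bounds.

An algorithm for (a) thus decides, for integral $l\le0\le r$, whether some $z\in L$ satisfies $l\le z\le r$ and $wz>0$. To solve (b) at a nonoptimal point $x$, start with $l=-x$ and $r=u-x$. Move each of the $2d$ bounds in turn as close to zero as possible while such a $z$ exists, using bisection. Any improving $z$ within the final bounds has $l_j=\min\{0,z_j\}$ and $r_j=\max\{0,z_j\}$. Hence $z=l+r$.

By Theorem 2.1, an algorithm for (b) optimizes from any feasible starting point. Such a point is found by the usual first phase. Compute an integer solution $x$ of $Ax=b$, or detect that none exists, and enlarge the bounds just enough to include $x$. At most one bound of each variable is changed.

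Now treat the variables in turn. If the upper bound of $x_j$ was raised, minimize $x_j$ within the current bounds, starting from the current point. If the minimum exceeds $u_j$, then (1) is infeasible. Otherwise, move to the minimizer and restore the bound. Lower bounds are treated symmetrically. After at most $d$ optimizations we have a point of $\mathcal F$, and one more solves (c). $\square$

## 4. Concluding remarks.

The equivalence of augmentation and optimization extends from 0/1-programs to programs with arbitrary finite bounds, once the right-hand side is regarded as part of the input. In particular, consider a family of programs (1) that is closed under changes of $b$ and $w$, and for which optimization from a feasible starting point is NP-hard. Unless $\mathrm P=\mathrm{NP}$, such a family has no test sets that can be searched in polynomial time. The degree of our polynomial is large, and the directed oracle remains much faster where it is available.

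Schulz and Weismantel observed that a positive answer to their question would bound the diameter of the integer hull, because the oracle could answer with edges. That argument applies to algorithms that move only along the direction returned at the current point. Lemma 2.6 instead combines lattice vectors to jump through the interior. Our results therefore give no diameter bound. For the present state of such bounds for polyhedra, see Liu, Ge, and Ye (2026).

It remains open whether the shortest vector oracle can be removed from Theorem 3.2. Counting oracle calls cannot decide this. With unlimited computation, one can optimize over the points of $\mathcal B$ in the affine hull of the feasible points seen so far, and submit the optimizer to the oracle. Each improvement raises the dimension, so $d+1$ calls suffice. Any obstacle must therefore be computational. By Theorem 3.2, it can exist only if shortest lattice vectors cannot be approximated within a polynomial factor in polynomial time.
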